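# A Homotopy Algorithm for Convex Polynomials of Fixed Degree with Iteration Exponent Below 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that minimizes an arbitrary convex polynomial of fixed even degree $d\ge4$ over $\mathbb R^n$, given a bound on the initial level set. It reduces a bound on the optimality gap by a constant factor in $O(n^\kappa)$ iterations, where $\kappa=(d-2)/(3d-2)<1/3$. For quartics, $\kappa=1/5$. Each iteration uses a bounded number of values, gradients and Gaussian averages of the Hessian, and these averages are needed only within a factor of two. No deterministic method using the same information has a smaller exponent. Even a randomized method with exact Hessian information needs $\Omega(n^{1/3-1/d})$ queries. In both models the best exponent therefore tends to $1/3$ as the degree grows.

KEY WORDS: convex polynomial, homotopy, Gaussian smoothing, variable metric, oracle complexity

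## 1. Introduction

We study the problem

$$\text{Minimize } f(x)\quad\text{subject to } x\in\mathbb R^n, \tag{P}$$

where $f$ is a convex polynomial. Its optimal value is denoted by $f^*$ and an optimal solution by $x^*$.

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $P[u]=\langle u,Pu\rangle$. The letter $Z$ denotes a standard Gaussian vector. For $\Sigma\succeq0$, put

$$V(x,\Sigma)=\mathbb E f(x+\Sigma^{1/2}Z)-f(x),\qquad H(x,\Sigma)=\mathbb E\nabla^2f(x+\Sigma^{1/2}Z).$$

The following is assumed throughout.

**Assumption A:**

(a) $f$ is convex and has degree at most $d$, where $d\ge4$ is a fixed even integer.

(b) We are given a point $x^0$ and a bound $R>0$ on the diameter of $\{x\mid f(x)\le f(x^0)\}$.

(c) We are given $\varepsilon^0>0$ that bounds both $f(x^0)-f^*$ and $V(x^0,R^2I/n)$.

Parts (b) and (c) are discussed in §5. All constants, including those implied by $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$, depend on $d$ only. We set

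$$q=\frac d2-1,\qquad \kappa=\frac{d-2}{3d-2}.$$

A *query* $(x,\Sigma)$ returns $f(x)$, $\nabla f(x)$ and a symmetric matrix $\tilde H$ with

$$\tfrac12H(x,\Sigma)\preceq\tilde H\preceq2H(x,\Sigma). \tag{1.1}$$

For $\Sigma=0$ this is the information used by an inexact Newton step. If the coefficients of $f$ are given, any query can be answered exactly in $O(n^d)$ operations, by contracting the coefficient tensors with Gaussian moment tensors. For dense $f$ this is the cost of evaluating one gradient.

Tseng [1] analyzes a logarithmic penalty homotopy for linear programming. He closes by asking for a general class of convex functions $h_\varepsilon\to h_0$ in which one can pass quickly from an approximate minimizer of $h_\varepsilon$ to one of $h_{\alpha\varepsilon}$. Self-concordance [2] gives one answer. Applied to the epigraph of $f$, it needs $O(\sqrt n)$ Newton steps on the universal barrier for constant $\alpha$. We take $h_0$ to be any convex polynomial, $h_\varepsilon$ a Gaussian smoothing of it built during the run, and $\alpha=3/4$. We show that $O(n^\kappa)$ queries suffice for each reduction (Theorem 1), and we prove the two lower bounds stated in the abstract (Theorem 2).

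The lack of methods designed for (P) was noted by Nesterov [3]. Slot, Steurer and Wiedmer [4] proved that (P) can be approximated in polynomial time, using the ellipsoid method. Cutting plane methods [5] need $O(n)$ gradients per digit, and we know of no better published query bound for general convex polynomials. Faster methods have been available only under further hypotheses. The rates for quartics in [6], [7] depend on a condition number or on special structure. For $\ell_d$ regression, the exponent $\kappa$ was obtained in terms of the number of rows in [8], and in terms of the number of variables in [9]. Our result shows that convexity and the degree alone give this exponent.

Several ingredients have antecedents. Our metric update plays the role of the Lewis weight iterations in [9], [10]. The inner loop combines the acceleration of [11], [12] with level cuts as in [13]. The lower bounds use a chain function of the kind found in [3], [14], shielded by a radial term in the spirit of [15]. The main new points are the comparison (2.9), the local curvature matrix of Lemma 4, and the masking of the chain by a random convex form in §6.

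In §2 we derive some inequalities for convex polynomials. The algorithm is stated in §3, analyzed in §4 and initialized in §5. The lower bounds are in §6, and §7 lists some open questions.

## 2. Technical Preliminaries

We repeatedly use the equivalence of norms on polynomials of bounded degree in one or two variables. Let

$$D(x,u)=f(x+u)-f(x)-\langle\nabla f(x),u\rangle .$$

This is nonnegative and convex in $u$, and $V(x,\Sigma)=\mathbb E D(x,\Sigma^{1/2}Z)$.

The polynomial $p(t)=\nabla^2f(x+tu)[u]$ is nonnegative, and $D(x,u)=\int_0^1(1-t)p(t)\,dt$. Hence every coefficient of $p$ is $O(D(x,u))$. In particular $\nabla^2f(x)[u]\lesssim D(x,u)$, and integrating twice gives

$$D(x,tu)\lesssim\max\{t^2,t^d\}\,D(x,u)\qquad(t\in\mathbb R). \tag{2.1}$$

By convexity and (2.1),

$$D(x,u+w)\lesssim D(x,u)+D(x,w). \tag{2.2}$$

Since $D(x+w,u)+D(x+w,-u)=D(x,w+u)+D(x,w-u)-2D(x,w)$, we also have

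$$\nabla^2f(x+w)[u]\lesssim D(x+w,u)\lesssim D(x,w)+D(x,u). \tag{2.3}$$

Now suppose that $f(x),f(y),f(z)\le f^*+\varepsilon$. Apply (2.1)–(2.3) with base point $x^*$, noting that $D(x^*,y-x^*)=f(y)-f^*$. This gives the first of the following bounds, and (2.3) then gives the other two:

$$D(x,y-z)\lesssim\varepsilon,\qquad D(y,u)\lesssim\varepsilon+D(x,u),\qquad V(y,\Sigma)\lesssim\varepsilon+V(x,\Sigma). \tag{2.4}$$

In summary:

**Lemma 1** *Every convex polynomial of degree at most $d$ satisfies (2.1)–(2.3). If it attains its minimum, it satisfies (2.4) at all $\varepsilon$-optimal points $x,y,z$.*

Next, let $M(x,\Sigma)$ be the sum of the matrices returned by the queries $(x,(j/q)\Sigma)$, $j=0,\dots,q$. The map $s\mapsto H(x,s\Sigma)$ is a polynomial of degree at most $q$, and it is positive semidefinite for $s\ge0$. Lagrange interpolation gives

$$H(x,s\Sigma)[u]\lesssim M(x,\Sigma)[u]\qquad(0\le s\le2). \tag{2.5}$$

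Let $ww^T\preceq\Sigma$, so that $w=\Sigma^{1/2}h$ with $|h|\le1$. Fix $u$ and put $p(z)=\nabla^2f(x+\Sigma^{1/2}z)[u]\ge0$. The $L^1$ and $L^2$ norms of a polynomial in Gaussian variables agree up to a factor depending only on its degree ([16], Chapter 5). For $1\le s\le2$, a change of Gaussian density and the Cauchy–Schwarz inequality therefore give

$$\mathbb E p(h+\sqrt sZ)\le e^{1/2}\big(\mathbb E p(\sqrt sZ)^2\big)^{1/2}\lesssim\mathbb E p(\sqrt sZ)\lesssim M(x,\Sigma)[u].$$

The left side is a polynomial in $s$ of degree at most $q$, and its value at $s=0$ is $p(h)$. Thus

$$\nabla^2f(x+w)[u]\lesssim M(x,\Sigma)[u]\qquad\text{if } ww^T\preceq\Sigma. \tag{2.6}$$

In the other direction, averaging (2.3) and using (2.1) gives

$$M(x,\Sigma)[u]\lesssim V(x,\Sigma)+D(x,u). \tag{2.7}$$

Averaging this over $u=\Sigma^{1/2}Z$ gives

$$\operatorname{tr}(\Sigma M(x,\Sigma))\lesssim V(x,\Sigma). \tag{2.8}$$

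Finally, we bound the effect of smoothing with a different covariance. Let $0\preceq A\preceq\Sigma$. For $a,b\ge0$, put

$$\Sigma_{a,b}=aA+b(\Sigma-A),\qquad p(a,b)=\operatorname{tr}(AH(x,\Sigma_{a,b})).$$

Then $p$ is a polynomial of degree at most $q$, it is nonnegative for $a,b\ge0$, and $p=2\,\partial_aV(x,\Sigma_{a,b})$ by the heat equation.

With $Z'$ an independent copy of $Z$, the function

$$s\mapsto\mathbb E f\big(x+sA^{1/2}Z+\sqrt b\,(\Sigma-A)^{1/2}Z'\big)$$

is convex. Its derivative $s\,p(s^2,b)$ is therefore nondecreasing. On the triangle $1/4\le a\le b\le1$ it follows from (2.5) that

$$0\le p(a,b)\le2p(b,b)=2\operatorname{tr}(AH(x,b\Sigma))\lesssim\operatorname{tr}(AM(x,\Sigma)).$$

The triangle has nonempty interior, so all coefficients of $p$ obey the same bound in absolute value. Hence, for $t\ge1$,

$$V(x,tA)=\frac12\int_0^tp(a,0)\,da\lesssim t^{q+1}\operatorname{tr}(AM(x,\Sigma)).$$

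Renaming $tA$ as $A$, we obtain

$$V(x,A)\lesssim t^q\operatorname{tr}(AM(x,\Sigma))\qquad\text{if } 0\preceq A\preceq t\Sigma,\ t\ge1. \tag{2.9}$$

This establishes the following.

**Lemma 2** *Every convex polynomial of degree at most $d$ satisfies (2.6)–(2.9), for all $x$, all $\Sigma\succeq0$, and all answers obeying (1.1).*

## 3. The Homotopy Algorithm

The algorithm uses two positive constants $C_1$ and $\tau_0$, which depend only on $d$ and are fixed in §4. Put

$$K=n^\kappa,\qquad r=K^{-3/2},\qquad\tau=\tau_0/K,\qquad T=\lceil4/\tau\rceil,$$

$$\lambda_0=(K/n)^{1/d},\qquad\lambda_{i+1}=\lambda_i^{1-2/d}.$$

These choices give

$$(nr^2)^q=K^2,\qquad K^2r^2=1/K,\qquad\lambda_0^2r^2=1/n,\qquad\lambda_0\le\lambda_i\le1,\qquad n\le K^5. \tag{3.1}$$

Let $\delta\in(0,\varepsilon^0/2]$ be the desired accuracy.

**Homotopy Algorithm**

*Step 0:* Set $P^0=I/R^2$.

*Step $k+1$:* Set $\Sigma^k=(nP^k)^{-1}$ and

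$$P^{k+1}=\frac12\left(P^k+\frac{M(x^k,\Sigma^k)}{C_1\varepsilon^k}\right).$$

Choose $S$ with $S^TP^{k+1}S=I$, and apply the Descent Procedure to

$$\varphi(z)=\big(f(x^k+Sz)-f(x^k)\big)/\varepsilon^k .$$

If its output is $\bar z$, set $x^{k+1}=x^k+S\bar z$ and $\varepsilon^{k+1}=\frac34\varepsilon^k$. Stop once $\varepsilon^{k+1}\le\delta$.

A query to $\varphi$ costs one query to $f$. In the two procedures below, $M$ refers to $\varphi$.

**Descent Procedure**

Start with $x=0$ and the quadratic $\psi(z)=|z|^2$. Repeat the following $T$ times, and then return $x$.

1. Let $v$ minimize $\psi$, and put $y=(1-\tau)x+\tau v$. If $\varphi(y)\le1$, compute $B$ by the Curvature Procedure at $y$. Otherwise set $B=0$.

2. Let $v'$ minimize $\psi'(z)=\psi(z)+B[z]/K^2$, and put $y'=(1-\tau)x+\tau v'$. If $\nabla\varphi(y')=0$, return $y'$.

3. Put
$$c(z)=\varphi(y')+\tau\langle\nabla\varphi(y'),z-v'\rangle-(1-\tau)\varphi(x)+\tau/2 .$$
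Let $v''$ minimize $\psi'$ subject to $c\le0$, with Lagrange multiplier $\mu\ge0$.

4. Replace $\psi$ by $\psi'+\mu c$. Replace $x$ by $(1-\tau)x+\tau v''$ if this lowers $\varphi$.

**Curvature Procedure**

Set $F_0=\mathbb R^n$, and let $\Pi_i$ denote the orthogonal projection onto $F_i$. For $i=0,\dots,d-1$:

1. Compute $M_i=M(y,\lambda_i^2r^2\Pi_i)$.

2. Find a subspace $N_i\subseteq F_i$ of largest dimension on which $M_i[w]\le\lambda_i^{d-4}K^2|w|^2$.

3. Let $F_{i+1}$ be the orthogonal complement of $N_i$ in $F_i$.

Return $B=M(y,4r^2\Pi_d)$.

The subspace $N_i$ is found by reducing a quadratic form to diagonal form by congruence. Each iteration of the Descent Procedure thus takes $O(1)$ queries and $O(n^3)$ further arithmetic operations.

## 4. Convergence Analysis

We show by induction that, for a suitable constant $C_0\ge1$,

$$f(x^k)-f^*\le\varepsilon^k, \tag{4.1a}$$

$$P^k[y-z]\le1\quad\text{whenever } f(y),f(z)\le f(x^k), \tag{4.1b}$$

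$$V(x^k,\Sigma^k)\le C_0\varepsilon^k. \tag{4.1c}$$

For $k=0$ these follow from Assumption A. Suppose they hold for $k$, and abbreviate $\varepsilon=\varepsilon^k$ and $M=M(x^k,\Sigma^k)$. Until $C_0$ and $C_1$ have been chosen, implied constants are independent of them.

Let $u=y-z$ with $y,z$ as in (4.1b), and put $\eta=C_0^{-1/d}$. By (2.7), (2.1) and (2.4),

$$M[u]=\eta^2M[u/\eta]\lesssim\eta^2(C_0\varepsilon+\eta^{-d}\varepsilon)=2C_0^{1-2/d}\varepsilon .$$

Take $C_1$ to be a sufficiently large constant multiple of $C_0^{1-2/d}$. Then $M[u]\le C_1\varepsilon$, and so $P^{k+1}[u]\le1$. The Descent Procedure never increases the objective, so (4.1b) holds for $k+1$.

We also have

$$\Sigma^{k+1}\preceq2\Sigma^k,\qquad M\preceq2C_1\varepsilon P^{k+1}. \tag{4.2}$$

Hence, by (2.4) and (2.9),

$$V(x^{k+1},\Sigma^{k+1})\lesssim\varepsilon+\operatorname{tr}(\Sigma^{k+1}M)\lesssim C_0^{1-2/d}\varepsilon .$$

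The exponent of $C_0$ is less than one. A sufficiently large $C_0$ therefore gives (4.1c) for $k+1$. We fix $C_0$ and $C_1$ in this way.

For the rest of the analysis of this step, $D$, $V$ and $M$ refer to $\varphi$. Let $z^*$ minimize $\varphi$. What we have shown gives

$$\varphi(0)=0,\qquad\varphi(z^*)\ge-1,\qquad|z^*|\le1. \tag{4.3}$$

In the new coordinates $P^{k+1}$ is the identity, so (4.2) and (2.9) give

$$V(0,A)\lesssim(ns)^q\operatorname{tr}A\qquad\text{if } 0\preceq A\preceq sI,\ s\ge1/n. \tag{4.4}$$

We have proved:

**Lemma 3** *If (4.1a)–(4.1c) hold for $k$, then (4.1b) and (4.1c) hold for $k+1$, and the function $\varphi$ of Step $k+1$ satisfies (4.3) and (4.4).*

We turn to the Curvature Procedure. Since $D(0,tu)\ge D(0,u)$ for $t\ge1$, we have $D(0,u)\lesssim V(0,uu^T)$. Thus (4.4) and (3.1) give the first bound below. The second follows from (2.3), applied to a direction of length $r$:

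$$D(0,u)\lesssim K^2|u|^2,\qquad\nabla^2\varphi(u)[w]\lesssim K^2|w|^2\qquad(|u|\le2r,\ w\in\mathbb R^n). \tag{4.5}$$

Such bounds can fail near a distant point $y$. We show that the matrix $B$ makes up for the failure while remaining small in the direction of $z^*$.

Let $\varphi(y)\le1$ and $n_i=\dim F_i$. By the law of inertia, $n_{i+1}$ is the number of eigenvalues of the form $M_i$ on $F_i$ that exceed $\lambda_i^{d-4}K^2$. Using (2.8), (2.4), (4.4) and (3.1), we get

$$\frac{n_{i+1}\lambda_i^{d-2}}K\le\operatorname{tr}(\lambda_i^2r^2\Pi_iM_i)\lesssim1+V(0,\lambda_i^2r^2\Pi_i)\lesssim1+\frac{n_i\lambda_i^d}K .$$

Since $n_0\lambda_0^d=K$ and $\lambda_{i+1}^d=\lambda_i^{d-2}$, induction gives $n_i\lesssim K\lambda_i^{-d}$ for $i\le d$. Because $n/K\le K^4$ and $(1-2/d)^d<1/4$, it follows that $n_d\lesssim K^2$. Then (2.7), (2.4) and (4.4) yield

$$B[z^*]\lesssim1+V(0,4r^2\Pi_d)\lesssim1+n_d/K\lesssim K. \tag{4.6}$$

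Now let $i<d$, $w\in N_i$, and $u\in F_i$ with $|u|\le2r$. Write

$$p(t)=\nabla^2\varphi(y+tu)[w]=\sum_{j=0}^{d-2}p_jt^j .$$

For $|t|\le\lambda_i/2$, (2.6) gives $0\le p(t)\lesssim\lambda_i^{d-4}K^2|w|^2$. Hence

$$|p_j|\lesssim\lambda_i^{d-4-j}K^2|w|^2\le K^2|w|^2\qquad(j\le d-4).$$

The coefficient $p_{d-2}$ involves only the $d$th derivative of $\varphi$, which does not depend on $y$. Computing it at $y=0$ and using (4.5) shows that $|p_{d-2}|\lesssim K^2|w|^2$. The remaining index $d-3$ is odd, so $p_{d-3}$ cancels in $p(1)+p(-1)$, which is at least $p(1)$. Therefore

$$\nabla^2\varphi(y+u)[w]\lesssim K^2|w|^2\qquad(u\in F_i,\ |u|\le2r,\ w\in N_i). \tag{4.7}$$

Take any $u,w\in\mathbb R^n$ with $|u|,|w|\le r$, and put $y_1=y+\Pi_du$. A vector $z\perp F_d$ with $|z|\le r$ is an orthogonal sum of vectors $z_i\in N_i$. For $0\le t\le1$, the vector $\Pi_du+tz_i$ lies in $F_i$ and has length at most $2r$. By (4.7) and (2.2),

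$$D(y_1,z)\lesssim K^2|z|^2\qquad(z\perp F_d,\ |z|\le r). \tag{4.8}$$

Split $w=w_1+w_2$ with $w_1=\Pi_dw$. For $0\le t\le1$ and $0<\eta\le1$,

$$\begin{aligned}
\nabla^2\varphi(y_1+tw_1)[w_1]&\le2\nabla^2\varphi(y_1+tw_1)[w]+2\eta^2\nabla^2\varphi(y_1+tw_1)[w_2/\eta]\\
&\lesssim B[w]+\eta^2D(y_1,w_1)+\eta^{2-d}D(y_1,w_2).
\end{aligned}$$

Here (2.6) bounds the first term, and (2.3) and (2.1) bound the second. Multiply by $1-t$ and integrate, so that the left side becomes $D(y_1,w_1)$. For a small constant $\eta$, the middle term on the right can be absorbed into the left side. With (4.8) and (2.2), this gives

$$D(y_1,w)\lesssim B[w]+K^2|w|^2 .$$

Finally, (2.3) gives $D(y+u,w)\lesssim D(y_1,u-\Pi_du)+D(y_1,w)$, and (4.8) bounds the first of these terms. Together with (4.6), we have obtained the key estimate.

**Lemma 4** *There is a constant $\beta\ge1$ with the following property. If (4.3) and (4.4) hold and $\varphi(y)\le1$, the Curvature Procedure returns $B\succeq0$ such that $B[z^*]\le\beta K$ and*

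$$D(y+u,w)\le\beta\big(B[w]+K^2|w|^2+K^2|u|^2\big)\qquad(|u|,|w|\le r).$$

It remains to prove (4.1a) for $k+1$. This is immediate if $\varphi(z^*)>-1/2$, or if the Descent Procedure finds a zero gradient. Assume that neither occurs. It then suffices to show that the output satisfies $\varphi\le-1/4$.

By convexity,

$$c(z^*)\le\varphi((1-\tau)x+\tau z^*)-(1-\tau)\varphi(x)+\tau/2\le0 .$$

Each iteration therefore raises $\psi(z^*)$ by at most $\beta/K$. Call the increase in $\min\psi$ the *gain* of the iteration. Initially $\min\psi=0$ and $\psi(z^*)\le1$. Taking $\tau_0\le1$, we have $T\ge K$, and so the gains sum to at most

$$1+T\beta/K\le2T\beta/K. \tag{4.9}$$

The quadratic part of $\psi$ is at least $I$, and that of $\psi'$ is at least $I+B/K^2$. The new minimum value is $\psi'(v'')$, and $\psi'\ge\psi$. Hence

$$\text{gain}\ge|v'-v|^2+|v''-v'|^2+B[v''-v']/K^2 .$$

Call an iteration *short* if its gain is at most $1/(8\beta\tau_0K)$. If $\tau_0\le1/(32\beta^2)$, then (4.9) shows that at least $T/2$ iterations are short.

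In a short iteration, the vectors $u=\tau(v'-v)$ and $w=\tau(v''-v')$ satisfy

$$K^2|u|^2+K^2|w|^2+B[w]\le\tau/(8\beta). \tag{4.10}$$

In particular $|u|,|w|\le r$.

We claim that $\varphi(y)\le1$ in a short iteration. Suppose not. Then $B=0$ and $y'=y$. Since $c(v'')\le0$ and $\varphi(x)\le0$, we have $\langle\nabla\varphi(y),w\rangle\le-\varphi(y)$. For $t\ge1$, convexity, Lemma 1 and (4.5) give

$$(1+t)\varphi(y)\le\varphi(y-tw)\le D(z^*,y-z^*-tw)\le C_2\big(\varphi(y)+t^dK^2|w|^2\big)$$

for a constant $C_2\ge1$. Taking $t=2C_2$ gives $K^2|w|^2>(2C_2)^{-d}$. This contradicts (4.10) once we fix

$$\tau_0=\min\{1/(32\beta^2),\ (2C_2)^{-d}\}.$$

Thus Lemma 4 applies in every short iteration, and with (4.10) it gives $D(y',w)\le\tau/8$. Using $c(v'')\le0$ again,

$$\varphi((1-\tau)x+\tau v'')=\varphi(y')+\langle\nabla\varphi(y'),w\rangle+D(y',w)\le(1-\tau)\varphi(x)-\tfrac38\tau .$$

No iteration increases $\varphi(x)$, and at least $2/\tau$ iterations are short. The output therefore satisfies $\varphi(x)+\frac38\le\frac38e^{-2}<\frac18$. This completes the induction, and we have our main result.

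**Theorem 1** *Under Assumption A, the Homotopy Algorithm finds $x$ with $f(x)-f^*\le\delta$ using*

$$O\big(n^{(d-2)/(3d-2)}\log(\varepsilon^0/\delta)\big)$$

*queries, whichever answers obeying (1.1) it receives. If the coefficients of $f$ are given, it uses $O(n^{d+\kappa}\log(\varepsilon^0/\delta))$ exact arithmetic operations, square roots included.*

To relate this to the question in [1], put $h_{\varepsilon^k}=f+V(\cdot,\Sigma^k)$, with $V$ and $D$ again referring to $f$. These functions are convex and are at least $f$. By (4.1a) and (4.1c), $x^k$ minimizes $h_{\varepsilon^k}$ to within $(1+C_0)\varepsilon^k$. By (2.1) and (2.3),

$$V(y,\Sigma^k)\lesssim\eta^2D(x^k,y-x^k)+\eta^{2-d}\varepsilon^k\qquad(0<\eta\le1).$$

The sequence $x^k$ is bounded, so $h_{\varepsilon^k}\to f$ pointwise if the algorithm is run indefinitely.

## 5. Algorithm Initialization

The number $\varepsilon^0$ can be found with one query. The convex function $s\mapsto\mathbb E f(x+s\Sigma^{1/2}Z)$ has derivative $\operatorname{tr}(\Sigma H(x,\Sigma))$ at $s=1$, so this trace bounds $V(x,\Sigma)$. If $\tilde H$ is the answer to $(x^0,R^2I/n)$, we may take

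$$\varepsilon^0=R\,|\nabla f(x^0)|+(2R^2/n)\operatorname{tr}\tilde H .$$

Suppose that, in place of Assumption A (b), we know only that some minimizer lies within distance $\rho$ of $x^0$. We then apply the algorithm to $f(x)+\delta|x-x^0|^2/\rho^2$. Since $f(x^0)-f^*\le\rho|\nabla f(x^0)|$, the initial level set of this function has diameter at most $2\rho(\rho|\nabla f(x^0)|/\delta)^{1/2}$. A $\delta$-minimizer of it is a $2\delta$-minimizer of $f$. For $f$ with rational coefficients and bounded below, [4] supplies such a $\rho$ at $x^0=0$, with $\log\rho$ polynomial in the input length.

Linear equality constraints are handled by parameterizing their solution set. Its dimension then replaces $n$ in the query bound.

## 6. Lower Bounds

Throughout this section $n$ is large in terms of $d$. Let $v_1,\dots,v_{m+1}\in\mathbb R^n$ have Gram matrix between $I/2$ and $2I$. Let $W$ be a convex form of degree $d$ with $|x|^d/2\le W(x)\le2|x|^d$. Put

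$$\gamma=\sqrt{m+1},\qquad\theta=(40m)^{d-1}\gamma^d,\qquad L_i(x)=\langle v_i-v_{i+1},x\rangle^d,$$

and consider the convex polynomial

$$f(x)=W(x)+\theta\sum_{i=1}^mL_i(x)-\gamma\langle v_1,x\rangle. \tag{6.1}$$

Note that $\theta$ has order $m^{(3d-2)/2}$. Write $t_i=\langle v_i,x\rangle$. Since $\theta s^d-\gamma|s|\ge-\gamma(\gamma/\theta)^{1/(d-1)}=-1/(40m)$ for all real $s$,

$$\theta\sum_iL_i(x)-\gamma\sum_i|t_i-t_{i+1}|\ge-\frac1{40}. \tag{6.2}$$

There is a point with $|x|^2\le1/8$ at which all $t_i$ equal $1/(4\gamma)$. This shows that $f^*\le1/32-1/4<-1/5$. On the other hand, (6.2) gives $f(x)\ge|x|^d/2-\gamma|t_{m+1}|-1/40$. Consequently

$$|\langle v_{m+1},x\rangle|\le\frac{|x|}{20\gamma}\quad\Longrightarrow\quad f(x)\ge-\frac3{40}>f^*+\frac1{10}. \tag{6.3}$$

Comparing $t_1$ with the average of the $t_i$ gives in the same way $f(x)\ge|x|^d/2-\sqrt2|x|-1/40$. So $\{f\le0\}$ lies in the ball of radius 2, and $f^*\ge-3$. Also $V(0,16I/n)\lesssim1+\theta mn^{-d/2}$, which is bounded for both choices of $m$ below. Thus our examples lie in the class $\mathcal C$ of problems satisfying Assumption A with $x^0=0$, $R=4$ and $\varepsilon^0$ a suitable constant.

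**Deterministic methods.** Suppose a deterministic method makes $m-1$ queries $(x_j,\Sigma_j)$, where $m\le c(n/\log n)^\kappa$ and $c$ is a small constant. Treat its output as an $m$th query with $\Sigma_m=0$. Let $X_j=x_j+\Sigma_j^{1/2}Z$. Take $W(x)=|x|^d$ and any unit vector $v_1$.

On receiving query $j$, choose a unit vector $v_{j+1}$ that is orthogonal to $v_1,\dots,v_j$ and $x_1,\dots,x_j$, and that satisfies

$$\mathbb E\langle v_{j+1},X_k\rangle^{2q}\lesssim(\log n/n)^q\,\mathbb E|X_k|^{2q}\qquad(k\le j). \tag{6.4}$$

To see that this is possible, draw $v$ uniformly from the unit sphere of the permitted subspace, whose dimension is at least $n/2$. By Minkowski's inequality and the moment bounds for a coordinate on the sphere, the $L^p$ norm of $v\mapsto\mathbb E\langle v,X_k\rangle^{2q}$ is $O((p/n)^q\,\mathbb E|X_k|^{2q})$. With $p=\log n$, Markov's inequality shows that each condition in (6.4) fails with probability at most $1/n$. There are fewer than $n$ conditions.

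Answer query $j$ with the exact data of $f_j$, the function obtained from (6.1) by deleting the terms $L_i$ with $i>j$. The deleted terms have zero value and gradient at $x_j$. Since $\sum_i(v_i-v_{i+1})(v_i-v_{i+1})^T\preceq4I$, (6.4) shows that their contribution to $H(x_j,\Sigma_j)$ lies between $0$ and

$$O\big(\theta(\log n/n)^q\big)\,\mathbb E|X_j|^{2q}\,I .$$

The term $W$ alone contributes at least $d\,\mathbb E|X_j|^{2q}I$. For small $c$, the factor $O(\theta(\log n/n)^q)$ is at most one, and so every answer obeys (1.1) for $f$. The output is orthogonal to $v_{m+1}$. By (6.3), its error exceeds $1/10$.

**Randomized methods with exact information.** We now allow much stronger queries. A *linear query* asks for the exact values of any $(n+1)^2$ linear functionals of the coefficients of $f$. This covers the exact value, gradient and Hessian of $f$, or of any Gaussian smoothing of $f$.

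Consider a randomized method making $m-1$ linear queries, where $m\le cn^{1/3-1/d}$. Extend it arbitrarily to transcripts on which it is undefined.

Let the $v_i$ be independent with law $N(0,I/n)$. Independently, let $\xi$ be a centered Gaussian random form of degree $d$ with the same covariance as the random form $L_1$. Put

$$W(x)=|x|^d+\sigma\xi(x),\qquad\sigma=c'n^{(d-1)/2}.$$

For a unit vector $x$, the variance of $\xi(x)$ is $O(n^{-d})$. By polarization, the supremum of a form on the sphere bounds its first two derivatives on the unit ball, up to a constant. A net of size $e^{O(n)}$ and the Gaussian tail bound thus give $\sup_{|x|=1}|\xi(x)|\lesssim n^{(1-d)/2}$ with probability $1-o(1)$.

For a small constant $c'$, the form $W$ is then convex and lies between $|x|^d/2$ and $2|x|^d$. The Gram condition also holds with probability $1-o(1)$, because the expected squared Frobenius distance of the Gram matrix from $I$ is $O(m^2/n)$. So, with probability $1-o(1)$, $f$ belongs to $\mathcal C$ and satisfies (6.3).

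Give $v_1$ to the method, so that only the part of $f$ of degree $d$ is unknown. The expression $\mathbb E\,\Lambda(\xi)\Lambda'(\xi)$ is an inner product on the functionals of such forms. Indeed, zero variance makes the homogeneous polynomial $a\mapsto\Lambda(\langle a,\cdot\rangle^d)$ constant, hence zero, and $d$th powers span the forms. By Gram–Schmidt, we may assume that all functionals used during a run are orthonormal. Given the $v_i$, the random choices of the method and the earlier answers, the terms $\sigma\Lambda(\xi)$ in the next answer are then independent $N(0,\sigma^2)$ variables.

Compare the true experiment with an ideal one, in which query $j$ is answered after replacing each $L_i$ with $i>j$ by its mean. In the ideal experiment, the functionals of query $j$ are independent of $v_{j+1},\dots,v_{m+1}$. Also $L_i$ and $L_{i'}$ are independent when $|i-i'|>1$. Each such functional $\Lambda$ therefore satisfies

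$$\mathbb E\Big(\sum_{i>j}\Lambda(L_i-\mathbb EL_i)\Big)^2\le3m .$$

Consider the joint law of the $v_i$, the random choices and the transcript. By the chain rule, the relative entropy of the ideal law with respect to the true law is at most

$$m(n+1)^2\cdot\frac{3m\theta^2}{2\sigma^2}\lesssim m^{3d}n^{3-d}\le c^{3d}.$$

For small $c$, Pinsker's inequality bounds their total variation distance by $1/20$.

In the ideal experiment the output is independent of $v_{m+1}$. Since $\gamma=o(\sqrt n)$, it satisfies the premise of (6.3) with probability $1-o(1)$. Hence, in the true experiment, with probability at least $9/10$ we have $f\in\mathcal C$ and an error above $1/10$. Some fixed $f\in\mathcal C$ must then defeat the method with probability at least $9/10$. We have proved:

**Theorem 2** *Fix an even $d\ge4$, and consider finding a $1/10$-minimizer for every problem in $\mathcal C$.*

*(a) A deterministic method that is correct for all answers obeying (1.1) needs $\Omega((n/\log n)^\kappa)$ queries.*

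*(b) A randomized method that succeeds with probability at least $1/2$ needs $\Omega(n^{1/3-1/d})$ queries, even if these are arbitrary exact linear queries.*

By Theorem 1, $O(n^\kappa)$ queries suffice for this task in either model.

## 7. Conclusion and Extensions

Every convex polynomial of fixed degree admits a homotopy in which a constant reduction of the parameter costs $O(n^\kappa)$ queries, with $\kappa<1/3$. No representation as a sum of powers or squares is needed, and the scaling of the problem enters only through $\log(\varepsilon^0/\delta)$. The exponent is optimal for deterministic methods with Hessian information accurate to a factor of two. With exact information and randomization, the optimal exponent lies between $1/3-1/d$ and $\kappa$.

Several questions remain. What is that exponent for fixed $d$? Our lower bounds concern constant accuracy; must the cost grow in proportion to $\log(1/\delta)$? Can the Gaussian averages be replaced by Hessians at a few random points? Finally, our results do not cover inequality constraints, and so give no improvement for linear programming. Can $m$ linear inequalities be added to (P) at a cost of $O(\sqrt m+n^\kappa)$ iterations per digit?
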